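# Online k-Median and k-Means with Preemption

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the Online Preemptive $k$-Median problem. Points of a metric space arrive in adversarial order, and the algorithm holds at most $k$ of them as centers. A point can become a center only when it arrives. Centers may be dropped, but a rejected or dropped point can never be a center later. The cost is the total distance from all points seen so far to their nearest current centers. These are the rules of online budgeted maximum coverage, applied to the minimization form of facility location.

We give a randomized algorithm that never holds more than $k$ centers and is $O(1)$-competitive against an oblivious adversary in every metric space. The same holds for $k$-means. For the sum of $z$th powers of the distances, with $z$ a positive integer, the ratio is $2^{O(z)}$. Randomization is necessary: every deterministic algorithm has ratio $\Omega(\log k/\log\log k)$, even on tree metrics. Finally, if the bound on the number of centers is replaced by a budget on arbitrary opening costs, then no randomized algorithm has a bounded ratio.

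**Keywords:** k-median, k-means, facility location, online algorithms, preemption, competitive analysis

## 1 Introduction

A choice of $k$ facilities is commonly judged in one of two ways. In Maximum Coverage one counts the clients that have a facility within a given radius. In $k$-Median one sums the distances from the clients to their nearest facilities, and in $k$-Means one sums their squares. The measures are closely related: the $k$-median cost is the integral, over all radii, of the number of clients left uncovered at that radius.

Rawitz and Rosén [20], who name facility location as an application, studied budgeted coverage in the *preemptive* online model. Candidates arrive one at a time, the solution must always be feasible, and a candidate that is rejected or dropped is lost for good. They showed that a randomized algorithm can always cover, in expectation, a constant fraction of what the optimum covers. Such a guarantee says nothing about the remaining clients. It allows most clients to be arbitrarily far from every facility, even when the optimum serves them all at no cost.

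We ask whether preemption suffices to serve *all* clients nearly optimally. In the Online Preemptive $k$-Median problem (OPKM), every arriving point is both a client and a candidate center. The opportunity to open a center passes at once, but the client stays. Small mistakes can therefore accumulate. If there are $k+1$ similar tight clusters, the optimum pays essentially for abandoning one of them. The online algorithm must then place all $k$ of its centers with a total error comparable to the cost of this single cluster, although it cannot return to a point it has passed over.

We show that a constant ratio is attainable with randomization and unattainable without it.

### 1.1 Our Contributions

Our main result (Theorem 3.10) is a randomized preemptive algorithm that holds at most $k$ centers and has expected cost at most $2^{O(z)}\cdot\mathrm{OPT}$. Here the cost is the sum of the $z$th powers of the distances, $z$ is any positive integer, and the adversary is oblivious. The ratio is independent of $k$, of the number of points, and of the metric. To our knowledge, no constant ratio was known for $k$-median or $k$-means in this model. The algorithm remembers all past clients. Its running time is polynomial in the number of points and the logarithm of the aspect ratio. The constant in the ratio is very large, and we have not tried to reduce it.

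The algorithm rests on three ideas.

- **Sampling that cannot fail.** A random point of a cluster is a good center, but independent sampling neglects some of the $k$ clusters for too long. We instead color the points online with $w$ colors, so that every color occurs near every set of $2w-1$ points, and then select one color at random. Each point is selected with probability at most $1/w$, yet no cluster is ever missed.
- **Counting without loss.** We maintain a family of separated sample points. The separation rule is asymmetric, so that a newcomer displaces at most one member. This lets us pair all but a few optimal centers with our own, and so avoid extra centers.
- **Preventing drift.** Repeatedly dropping a center in favor of a nearby one can move the centers far from a diffuse cluster. We give such clusters fixed zones that must contain a center, and show that these zones tie up few centers.

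On the negative side, every deterministic algorithm has ratio $\Omega(\log k/\log\log k)$, even on tree metrics (Theorem 2.1). We also show that the bound on the number of centers cannot be replaced by a budget on arbitrary opening costs, even with small costs and extra budget (Theorem 2.2). Both facts contrast with coverage, which has a deterministic constant ratio whenever the costs are small [20].

### 1.2 Related Work

Saha and Getoor [21] gave a 4-competitive preemptive algorithm for maximum coverage. Rawitz and Rosén [20] allowed general costs and obtained ratio $4/(1-r)$ deterministically, where $r$ is the largest cost relative to the budget, and ratio 8 with randomization. Submodular objectives are treated in [3, 4, 5]. All of these are maximization results, and we do not improve their ratios.

For $k$-center, the doubling algorithm of Charikar, Chekuri, Feder and Motwani [6] is preemptive and 8-competitive. For $k$-median, Charikar and Panigrahy [8] gave a deterministic $\Omega(k)$ lower bound when clusters can be merged but not split. Fotakis [12] obtained a constant ratio in that model with $O(k)$ centers. Moseley, Newman and Pruhs [18] study irrevocable cluster labels. In our model the assignment of clients is unrestricted.

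In *no-substitution* clustering, centers are chosen on arrival and never dropped [15, 19, 2]. In adversarial order a bounded ratio can then require a linear number of centers [19, 2]. Hess and Sabato [13] use exactly $k$ centers, for i.i.d. input. Bhattacharjee et al. [1] handle arbitrary streams with $k\cdot\mathrm{polylog}(n)$ centers, under a different loss.

*Consistent* and dynamic clustering [14, 11, 10] keep $k$ centers and limit the number of changes. There the algorithm may open a center at an old point, which our model forbids. A preemptive algorithm makes at most one swap per arrival, and the point swapped in is always the new one.

We use several known ideas. Raising a threshold geometrically and thinning out the centers comes from [6], and was used for $k$-median in [7]. Opening centers at random points goes back to Meyerson [17], and valuing a ball by its radius times its weight to Mettu and Plaxton [16]. Our pairing argument is in the spirit of the well-separated pairs of Fichtenberger et al. [11]. The danger of drift appears in the lower bound for the reverse greedy algorithm [9].

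### 1.3 The Model

Fix positive integers $k$ and $z$. The input is a sequence $P$ of points in a metric space $(X,d)$. Several points may have the same location, and we regard them as distinct. When a point arrives, its distances to the earlier points are revealed.

The algorithm starts with no centers. If it holds $S$ when $p$ arrives, it must next hold a subset of $S\cup\{p\}$ of size at most $k$. The cost of $S$ is $\sum_{q\in P}d(q,S)^z$. The case $z=1$ is $k$-median and the case $z=2$ is $k$-means; we use the name OPKM for every $z$. OPT is the optimal cost of at most $k$ centers placed anywhere in $X$.

An algorithm is $c$-competitive if its expected final cost is at most $c\cdot\mathrm{OPT}$ on every input fixed in advance. The algorithm does not know where the input ends, so the guarantee applies to every prefix. We write $\mathrm{Ball}(x,\delta)$ for the closed ball of radius $\delta$ around $x$, and $P_p$ for the set of points up to and including $p$.

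## 2 Lower Bounds

We first consider deterministic algorithms. The adversary enlarges a cluster that has no center, using only points that would be poor centers for it.

**Theorem 2.1.** *For every $z$, the competitive ratio of any deterministic algorithm for OPKM is $\Omega(\log k/\log\log k)$, even on tree metrics.*

*Proof.* Let $k\ge 8$, and let $h$ be the largest integer with $h^{h+1}\le k$. Then $h=\Theta(\log k/\log\log k)$. Join a root to $k+1$ *hubs* by edges of length $1/2$. A *star* is a hub together with the leaves later attached to it.

The input begins with $h$ points at each hub. For star $i$ we keep its number of points $n_i$, initially $h$, and a number $f_i$, initially $h/k$. The adversary then repeats the following step. It picks a star $i$ that contains no center. If $n_i=h^2$, or if $k$ different stars have already been fed, it stops. Otherwise it *feeds* star $i$: it presents a point at a new leaf, whose distance $x$ from the hub satisfies
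$$x^z=hf_i/n_i .$$
It then increases $f_i$ by $x^z$ and $n_i$ by 1.

Feeding multiplies $f_i$ by $1+h/n_i$, which is at most 2 and at most $(1+1/n_i)^h$. Hence at all times
$$f_i\le \frac hk\Big(\frac{n_i}{h}\Big)^h\le\frac{h^{h+1}}{k}\le 1,$$
and every leaf has $x\le1$.

Let $\Phi$ be the final sum of $f_i$ over the stars that were fed. Some star was never fed. Placing centers at the other $k$ hubs shows that $\mathrm{OPT}\le\Phi+h$.

Consider a star $i$ that was fed. If it has no center at the end, its points cost at least $n_i\ge hf_i$. Otherwise its only center is its last leaf, because it had no center when that leaf arrived. Each of its other points is then at distance at least $x$ from all centers, where $x$ is the length of the last edge. These points cost at least $(n_i-1)x^z\ge hf_i/2$. Thus the algorithm pays at least $h\Phi/2$.

It also pays at least $h^2/2$. Indeed, either $k$ stars were fed, so that $\Phi\ge h$, or a star with $h^2$ points has no center. Its cost is therefore at least $\frac h2\max\{\Phi,h\}\ge\frac h4\,\mathrm{OPT}$. □

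Next consider the *budgeted* variant. Each point arrives with an opening cost, and the total opening cost of the current centers is limited.

**Theorem 2.2.** *Fix $\varepsilon\in(0,1]$ and an integer $\beta\ge1$. No randomized algorithm for the budgeted variant has a bounded competitive ratio, even if all opening costs are at most $\varepsilon$, the optimum has budget 1, and the algorithm has budget $\beta$.*

*Proof.* Let $g=\lceil4\beta/\varepsilon\rceil$, and take $2\beta g$ locations at mutual distance 1. First present one point of opening cost $1/g$ at each location. Then choose $g$ locations uniformly at random, and present $N$ points of opening cost $\varepsilon$ at each of them. Opening the cheap points at the chosen locations gives $\mathrm{OPT}\le2\beta g$.

The algorithm retains at most $\beta g$ cheap points from the first stage. In expectation at most $g/2$ of them lie at chosen locations. It also holds at most $\beta/\varepsilon\le g/4$ points from the second stage. So in expectation at least $g/4$ chosen locations have no center, and its expected cost is at least $Ng/4$. Since $N$ is arbitrary, the ratio is unbounded. □

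## 3 $O(1)$-competitive Randomized Algorithm

In this section we present and analyze our algorithm. It issues *tickets* to a random sample of the points. A ticket of class $j$ represents $4^{zj}$ nearby clients. The algorithm also keeps a level $\lambda$, where $\lambda^z$ is roughly the price it is willing to pay for leaving a cluster without a center. A ticket whose clients are widely spread, relative to $\lambda$, is guaranteed a center in its vicinity. The other tickets compete for centers, and higher classes have priority.

**Definitions and notation.** We use the constants
$$C=4^6,\qquad K=C^2,\qquad L=C^6 .$$
For each *class* $j\ge0$ let $w_j=4^{zj}$. The following definitions apply to every point $p$ and class $j$ with $|P_p|\ge w_j$.

- The *group* $G_j(p)$ consists of the $w_j$ points of $P_p$ nearest to $p$, with ties broken by arrival order.
- The *radius* $\rho_j(p)$ is the smallest $\rho\in\{0\}\cup\{C^\ell4^{-j}:\ell\in\mathbb Z\}$ such that $G_j(p)\subseteq\mathrm{Ball}(p,\rho)$.
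- The *$j$-color* of $p$ is a number in $\{1,\dots,w_j\}$. The *gap* of a color at $p$ is the minimum of $\max\{d(p,q),\rho_j(q)\}$ over the earlier points $q$ of that $j$-color, or $\infty$ if there are none. The point $p$ receives a color of largest gap, with ties broken by index.

Groups, radii and colors are deterministic, and can be computed when $p$ arrives.

The only random choices are one uniformly random color $\chi_j\in\{1,\dots,w_j\}$ for each class $j$. If $p$ receives $j$-color $\chi_j$, then $(p,j)$ becomes a *ticket*, unless some earlier ticket $(p',j)$ satisfies
$$\rho_j(p')=\rho_j(p)\quad\text{and}\quad d(p,p')\le2\rho_j(p). \tag{1}$$
For a ticket $A$ we write $p_A$, $j_A$, $\rho_A$ and $G_A$ for its point, class, radius and group. Its *zone* is $\mathrm{Ball}(p_A,K\rho_A)$.

**Lemma 3.1.** *Suppose that at least $2w_j-1$ points have arrived in $\mathrm{Ball}(x,\delta)$. Then, for every choice of $\chi_j$, there is already a ticket $A$ of class $j$ with $\rho_A\le2C\delta$ and $d(p_A,x)\le7C\delta$.*

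*Proof.* Let $Q$ consist of the last $w_j$ of these points. Each $p\in Q$ has at least $w_j$ points of $P_p$ within distance $2\delta$, so $\rho_j(p)\le2C\delta$.

We claim that some point $q$ that has arrived has $j$-color $\chi_j$, radius $\rho_j(q)\le2C\delta$, and distance $d(q,x)\le(2C+1)\delta$. Suppose not. Then no point of $Q$ has color $\chi_j$, and at every $p\in Q$ the gap of $\chi_j$ exceeds $2C\delta$. The color of any earlier point of $Q$ has gap at most $2C\delta$ at $p$, so $p$ does not receive it. Thus $Q$ uses $w_j$ distinct colors other than $\chi_j$, which is impossible.

Either $(q,j)$ is a ticket, or by (1) there is a ticket of the same class and radius within distance $4C\delta$ of $q$. □

The level $\lambda$ is always an integer power of $C$. Let $r_j=\lambda4^{-j}$ and $r_A=r_{j_A}$, so that
$$w_jr_j^z=\lambda^z\quad\text{for every }j.$$
A ticket $A$ is *ripe* if $K\rho_A\le r_A$. The level only increases, so a ripe ticket stays ripe. Since $K\rho_A/r_A$ is zero or a power of $C$,
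$$K\rho_A\ge Cr_A\quad\text{for every unripe ticket }A. \tag{2}$$

Finally, two tickets $A,B$ with $j_A\le j_B$ are *$\mu$-close* if
$$d(p_A,p_B)\le\mu\,(4^{-j_A}+2\cdot4^{-j_B}).$$

### 3.1 The Algorithm

Besides the set $S$ of centers and the level $\lambda$, the algorithm keeps a set $M$ of ripe tickets, called *markers*. Each marker is either *settled* or *unsettled*. A ticket is *live* if it is a marker or is unripe. A center is *needed* if it is the only center in the zone of some live ticket.

Each ripe ticket gets exactly one chance to become a marker, through the following procedure.

**Algorithm 1:** **offer**$(A)$

1. If $A$ is $(\lambda/C)$-close to a marker of class at least $j_A$, return.
2. Remove from $M$ every marker that is $(\lambda/C)$-close to $A$.
3. Add $A$ to $M$ as an unsettled marker.

**Algorithm 2:** operations when a point $p$ arrives.

1. Add $p$ to $S$. Create the tickets of $p$, and offer those that are ripe.
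2. While $|S|>k$, apply the first of these rules that is applicable.
   - **(a)** If some center is not needed, remove one such center from $S$.
   - **(b)** If a marker $A$ is $\lambda$-close to a marker of higher class, or is unsettled and $\lambda$-close to a settled marker of its own class, remove $A$ from $M$.
   - **(c)** If some marker is unsettled, make one such marker settled.
   - **(d)** Multiply $\lambda$ by $C$, make all markers unsettled, and offer the tickets that have just become ripe.

The addition of $p$ in Step 1 is tentative. The set actually held is $S$ at the end of Step 2.

**Initialization.** As long as the points occupy at most $k$ locations, we hold the first point at each location, at cost zero. We create tickets but do not offer them. When the number of locations first exceeds $k$, we add the new point to $S$. We let $\lambda$ be the largest power of $C$ such that $3\lambda$ is smaller than the distance between any two occupied locations. We then offer all ripe tickets and run Step 2. Later points are handled by Algorithm 2.

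A *moment* is a time at which the condition of the loop is tested. At every moment all ripe tickets have been offered. A moment is *full* if $|S|>k$ and all centers are needed. Rules (b)–(d) are applied only at full moments.

The first moment is full. To see this, note that every occupied location has a ripe ticket of class 0 and radius 0, and that tickets at different locations are not $\lambda$-close. So after the initial offers every location has a marker. The zone of this marker has radius at most $\lambda$, and contains only the center at that location.

**Claim 3.2.** *The following statements hold.*

1. *No two markers are $(\lambda/C)$-close.*
2. *A call to **offer** never decreases $|M|$.*
3. *At every moment, the zone of each live ticket contains a center.*

*Proof.* Offers and removals preserve the first statement. Rule (c) is applied only when (b) is not applicable, so two settled markers of the same class are never $\lambda$-close. When (d) is applied, all markers are settled and (b) is not applicable. Hence no two markers are $\lambda$-close, and the first statement survives the increase of $\lambda$.

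For the second statement, let $\mu=\lambda/C$, and suppose that an offer of class $h$ removes two markers, of classes $i\le j<h$. The distance between their points is at most
$$\mu(4^{-i}+2\cdot4^{-h})+\mu(4^{-j}+2\cdot4^{-h})\le\mu(4^{-i}+2\cdot4^{-j}).$$
This contradicts the first statement.

The third statement holds at the first moment. The zone of a new ticket contains the new point, an old ticket that is not live never becomes live, and rule (a) removes only centers that are not needed. □

**Claim 3.3.** *The algorithm is a valid preemptive algorithm. On $n$ points of aspect ratio $\Delta$, it runs in time polynomial in $n$ and $\log\Delta$.*

*Proof.* Points enter $S$ only on arrival, and the loop ends only when $|S|\le k$. At a given level, each ticket is settled at most once and removed at most once. Every ticket has $4^{j_A}\le n$. So once $\lambda$ is at least $C^3n$ times the diameter of the input, all tickets are ripe and pairwise $\lambda$-close. Rule (d) would then require that there be at most one live ticket, and hence at most one needed center. This cannot happen at a full moment. Thus there are $O(\log(n\Delta))$ levels. □

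The next lemma shows that a ripe ticket remains represented after it loses its place.

**Lemma 3.4.** *At every moment, for every ripe ticket $A$ there is a marker $B$ with $j_B\ge j_A$ and $d(p_A,p_B)\le9r_A$.*

*Proof.* When an offer is refused, or a marker is removed, link that ticket to a ticket that caused this. The latter is a marker immediately afterwards. Following the links from $A$ therefore leads forward in time, through non-decreasing classes, to a current marker $B$.

Only the first link can come from a refused offer, and it has length at most $3r_A/C$. Any other link that leaves a ticket of class $i$ at level $\lambda'$ has length at most $3\lambda'4^{-i}$. For each pair $(i,\lambda')$ the path has at most two such links. Indeed, a link within class $i$ ends at a settled marker, and at that level a settled marker can be removed only in favor of a higher class. Summing over $i\ge j_A$ and $\lambda'\le\lambda$ gives
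$$d(p_A,p_B)\le\Big(\frac3C+6\cdot\frac43\cdot\frac C{C-1}\Big)r_A\le9r_A .\qquad\square$$

### 3.2 Competitive Analysis

Fix an input $P$ with more than $k$ locations, and an optimal set of centers $O$ for the whole input. Assign every point to a nearest member of $O$, and let $V_o$ be the set of points assigned to $o$. Lemmas 3.5–3.8 hold for every outcome of the random choices. Randomness is used only in Lemma 3.9.

The following definitions refer to an arbitrary moment. Choose one center from the zone of each marker, and let $F\subseteq S$ be the set of chosen centers. By Lemma 3.4, and since markers are ripe,
$$d(p_A,F)\le10r_A\quad\text{for every ripe ticket }A. \tag{3}$$

A point $q$ that has arrived is *exposed* if $d(q,F)>(L+1)\,d(q,O)$. The points that are not exposed cost at most $(L+1)^z\,\mathrm{OPT}$ in total when served by $F$. If $q\in V_o$ is exposed, the triangle inequality gives
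$$d(q,o)<d(o,F)/L\qquad\text{and}\qquad d(q,F)\le2\,d(o,F). \tag{4}$$

We will show that the exposed points of each cluster cost $O(\lambda)^z$. We use this bound for a small number of clusters. Each of the other clusters is paired with a marker, whose expected error is comparable to the optimal cost of that cluster.

**Lemma 3.5.** *At every moment and for every $o\in O$, the sum of $d(q,F)^z$ over the exposed points $q\in V_o$ is at most $(176\lambda)^z$.*

*Proof.* Suppose that there are $m\ge1$ such points, and let $D=d(o,F)$. By (4), they lie in $\mathrm{Ball}(o,D/L)$. Let $j$ be the largest class with $2w_j-1\le m$, so that $m<2\cdot4^zw_j$.

We claim that $D\le11r_j$. Otherwise, let $i\le j$ be the smallest class with $11r_i<D$. There is then a ripe ticket of class $i$ within distance $7CD/L$ of $o$:

- If $i=0$, apply Lemma 3.1 to a single exposed point, with $\delta=0$. The resulting ticket has radius 0.
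- If $i>0$, then $r_i\ge D/44$. Lemma 3.1 gives a ticket of radius at most $2CD/L$, which is ripe because $2CK/L\le1/44$.

By (3), $D\le7CD/L+10r_i<D$, a contradiction.

By (4) and the claim, the sum is at most $2\cdot4^zw_j(22r_j)^z\le(176\lambda)^z$. □

For a marker $A$, let $\sigma_A=r_A/C$, and call $\mathrm{Ball}(p_A,\sigma_A)$ its *territory*. Territories are pairwise disjoint by Claim 3.2. Since $A$ is ripe, $\rho_A\le\sigma_A/C$.

A marker $A$ and an optimal center $o$ are *paired* if $d(p_A,o)\le\sigma_A/4$ and $o$ is the only member of $O$ in the territory of $A$. In this case
$$P\cap\mathrm{Ball}(p_A,\sigma_A/3)\subseteq V_o, \tag{5}$$
because such points are within $7\sigma_A/12$ of $o$ and farther than $2\sigma_A/3$ from the rest of $O$. Let $u$ be the number of unpaired members of $O$.

**Lemma 3.6.** *At every moment, $u\le2(k-|M|)+2(8C/\lambda)^z\,\mathrm{OPT}$.*

*Proof.* Let $e$ be the number of markers $A$ with $d(p_A,O)>\sigma_A/4$. Every point in the group of such a marker is at distance at least $\sigma_A/8$ from $O$. The group therefore contributes at least $w_{j_A}(\sigma_A/8)^z=(\lambda/(8C))^z$ to OPT. The groups of distinct markers are disjoint, so $e\le(8C/\lambda)^z\,\mathrm{OPT}$.

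At most $k-u$ markers are paired. Each remaining marker has at least two members of $O$ in its territory, and these are unpaired. Hence $|M|\le e+(k-u)+u/2$. □

It remains to show that $|M|$ is nearly $k$. Call a center in $S\setminus F$ a *guard* if it is the only center in the zone of some unripe ticket. Every needed center belongs to $F$ or is a guard.

**Lemma 3.7.** *At every moment, the number $g$ of guards satisfies $g\le u/4+(L/\lambda)^z\,\mathrm{OPT}$.*

*Proof.* For each guard, choose an unripe ticket in whose zone it is the only center. This gives a set $W$ of $g$ distinct tickets, whose zones do not meet $F$. By (2), for $A\in W$ and $q\in G_A$,
$$d(q,F)\ge(K-1)\rho_A\ge K\rho_A/2\ge Cr_A/2. \tag{6}$$

*Tickets of $W$ of the same class have disjoint groups.* Suppose that the groups of two such tickets $A,A'$ meet, so that $d(p_A,p_{A'})\le\rho_A+\rho_{A'}$. Their radii differ, by (1), so we may assume that $\rho_{A'}\le\rho_A/C$. The guard of $A'$ is then within distance $\rho_A+(K+1)\rho_{A'}\le K\rho_A$ of $p_A$. Thus the zone of $A$ contains two centers, a contradiction.

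Call a point *bad* if it is exposed and belongs to $V_o$ for some paired $o$.

*At most half of the group of any $A\in W$ is bad.* Suppose that $q\in G_A\cap V_o$ is bad, and that $o$ is paired with the marker $B$. Then
$$d(o,F)\le\sigma_B/4+r_B\le2C\sigma_B .$$
By (4) and (6), $K\rho_A/2\le4C\sigma_B$, that is, $\rho_A\le8\sigma_B/C$. Every point of $G_A$ is therefore at distance at most
$$2\rho_A+d(q,o)+d(o,p_B)\le\Big(\frac{16}C+\frac{2C}L+\frac14\Big)\sigma_B\le\frac{\sigma_B}3$$
from $p_B$. By (5), $G_A\subseteq V_o$. By Lemma 3.5 and (6), the number of exposed points of $G_A$ is at most
$$\frac{(176\lambda)^z}{(Cr_A/2)^z}=\Big(\frac{352}C\Big)^zw_{j_A}\le\frac{w_{j_A}}2 .$$

Now let each $A\in W$ charge $r_A^z$ to every point of its group that is not bad. The total charge is at least $g\lambda^z/2$. A point $q$ is charged at most once per class, and by (6) only for classes with $r_j\le2d(q,F)/C$. Its charge is thus at most $\frac43(2d(q,F)/C)^z$.

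A point that is not bad is either not exposed or belongs to an unpaired cluster. By Lemma 3.5,
$$\frac{g\lambda^z}2\le\frac43\Big(\frac2C\Big)^z\Big((L+1)^z\,\mathrm{OPT}+u\,(176\lambda)^z\Big).$$
The lemma follows, since $\frac83\cdot\frac{352}C\le\frac14$ and $\frac83\cdot\frac{2(L+1)}C\le L$. □

**Lemma 3.8.** *At termination, $u\le8(CL/\lambda)^z\,\mathrm{OPT}$.*

*Proof.* Consider the last full moment, which exists because the first moment is full. Mark the quantities of that moment with a star. All centers are needed then, so $k+1\le|M^*|+g^*$. Lemmas 3.6 and 3.7 give
$$g^*\le\frac{g^*}2+\frac12\Big(\frac{8C}{\lambda^*}\Big)^z\mathrm{OPT}+\Big(\frac L{\lambda^*}\Big)^z\mathrm{OPT},$$
and hence $g^*\le3(L/\lambda^*)^z\,\mathrm{OPT}$.

From that moment on, exactly one application of rules (b)–(d) takes place. Offers do not decrease $|M|$. So at termination $|M|\ge|M^*|-1\ge k-g^*$ and $\lambda\le C\lambda^*$. Thus $k-|M|\le3(CL/\lambda)^z\,\mathrm{OPT}$, and Lemma 3.6 completes the proof. □

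We turn to the paired clusters. Which clusters are paired depends on the random choices in a complicated way. We avoid this dependence by summing over a deterministic list of all tickets that could be responsible for an error.

**Lemma 3.9.** *At termination, let $Y$ be the sum of $d(q,F)^z$ over the exposed points of all paired clusters. Then $\mathbb E[Y]\le12\,(256C^4)^z\,\mathrm{OPT}$.*

*Proof.* For $o\in O$ and an integer power $\delta$ of 2, define
$$N(o,\delta)=|V_o\cap\mathrm{Ball}(o,K\delta/L)|,\qquad m(o,\delta)=\Big|\Big\{q\in V_o:\frac\delta{8C}<d(q,o)\le\delta\Big\}\Big| .$$
Call $(p,h)$ a *candidate* for $(o,\delta)$ if $p\in V_o$, $G_h(p)\subseteq V_o$,
$$\delta/2<d(p,o)+\rho_h(p)\le\delta,\qquad\text{and}\qquad N(o,\delta)<2w_{h+8}.$$
These notions do not depend on the random choices.

*Every error comes from a candidate.* Let $o$ be paired with $A=(p,h)$, and suppose that $V_o$ has an exposed point. Let $y=d(p,o)+\rho_A$. Then $0<d(o,F)\le Ky$. Choose $\delta$ with $\delta/2<y\le\delta$. Since $y\le\sigma_A/2$, we have $\delta\le\sigma_A$. By (4), the cluster contributes at most $N(o,\delta)(2K\delta)^z$ to $Y$.

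By (5), $p\in V_o$ and $G_A\subseteq V_o$. Suppose that $N(o,\delta)\ge2w_{h+8}$. By Lemma 3.1, there is a ticket of class $h+8$ within distance $7CK\sigma_A/L$ of $o$, with radius at most $2CK\sigma_A/L$. It is ripe, because $r_{h+8}=\sigma_A/16$ and $2CK^2/L=2/C$. By Lemma 3.4, there is a marker of class at least $h+8$ whose distance from $p$ is at most
$$\Big(\frac14+\frac{7CK}L+\frac9{16}\Big)\sigma_A<\sigma_A .$$
This contradicts the disjointness of territories. Hence $A$ is a candidate for $(o,\delta)$.

*Each class $h$ has at most $2m(o,\delta)$ candidates for $(o,\delta)$.* Let $I=V_o\cap\mathrm{Ball}(o,\delta/(8C))$. At most $m(o,\delta)$ candidates $(p,h)$ have $p\notin I$.

If $p\in I$, then $\rho_h(p)>\delta/4$, so $I\subseteq\mathrm{Ball}(p,\rho_h(p)/C)$. The minimality of $\rho_h(p)$ implies $|I\cap P_p|<w_h$. On the other hand, $G_h(p)\subseteq V_o\cap\mathrm{Ball}(o,\delta)$. Together these give
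$$w_h-m(o,\delta)\le|I\cap P_p|<w_h .$$
The integer $|I\cap P_p|$ is different for different $p\in I$. So there are at most $m(o,\delta)$ such candidates.

*Summation.* A candidate of class $h$ is a ticket with probability at most $1/w_h$. The sum of $N(o,\delta)/w_h$ over the classes with $N(o,\delta)<2w_{h+8}$ is at most $3\cdot4^{8z}=3(16C)^z$. Therefore
$$\mathbb E[Y]\le\sum_{o,\delta}2m(o,\delta)\cdot3(16C)^z(2K\delta)^z=6(32C^3)^z\sum_{o,\delta}m(o,\delta)\,\delta^z .$$
A point $q\in V_o$ is counted in $m(o,\delta)$ only if $\delta<8C\,d(q,o)$. The last sum is thus at most $2(8C)^z\,\mathrm{OPT}$. □

We can now bound the competitive ratio.

**Theorem 3.10.** *For all positive integers $k$ and $z$, and in every metric space, the algorithm is $2^{96z}$-competitive for OPKM against an oblivious adversary. In particular, it is $O(1)$-competitive for $k$-median and for $k$-means.*

*Proof.* If the input has at most $k$ locations, the cost is zero. Otherwise, since $F\subseteq S$, it suffices to bound the cost of $F$ at termination. The points that are not exposed cost at most $(L+1)^z\,\mathrm{OPT}$. By Lemmas 3.5 and 3.8, the exposed points of unpaired clusters cost at most $8(176CL)^z\,\mathrm{OPT}$. Adding the bound of Lemma 3.9, the expected cost is at most
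$$\big((L+1)^z+8(176CL)^z+12(256C^4)^z\big)\,\mathrm{OPT}\le C^{8z}\,\mathrm{OPT}=2^{96z}\,\mathrm{OPT}.\qquad\square$$

## 4 Weights and Coverage

Theorem 3.10 extends to clients with positive integer weights. We present a client of weight $w$ to the algorithm as $w$ consecutive points at one location, and adopt the set of centers reached after the last of them. The running time is then polynomial in the total weight and $\log\Delta$.

The theorem also gives a guarantee for covering by balls, when the clients arrive online as well. At the price of a larger radius, it bounds the number of *uncovered* clients.

**Corollary 4.1.** *Let $\Gamma=2^{96}$, and let $R>0$ and $\varepsilon>0$ be given. There is a randomized preemptive algorithm with at most $k$ centers that has the following property against an oblivious adversary. If some $k$ balls of radius $R$ cover all but $t$ of the $n$ input points, then the balls of radius $\Gamma R/\varepsilon$ around its centers miss at most $\Gamma t+\varepsilon n$ points in expectation.*

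*Proof.* Let $R'=\Gamma R/\varepsilon$, and run the algorithm with $z=1$ in the metric $\min\{d,R'\}$. In this metric $\mathrm{OPT}\le nR+tR'$, and every point that the algorithm misses costs $R'$. The expected number of such points is at most $\Gamma(nR+tR')/R'=\varepsilon n+\Gamma t$. □

## 5 Conclusion

Preemption alone suffices for a constant randomized competitive ratio for $k$-median and $k$-means, with no extra centers and no assumption on the arrival order. Unlike coverage, these objectives require randomization even with unit opening costs, and they admit no bounded ratio with general opening costs.

Several questions remain open. We have not proved a deterministic upper bound, and we do not know whether $\Theta(\log k/\log\log k)$ is the correct deterministic ratio for $k$-median. Our randomized constant is far too large to be practical, and it would be useful to find a small one. Finally, our algorithm stores all past clients, and we do not know whether the same guarantee is possible with memory for only $k\cdot\mathrm{polylog}(n)$ points.
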